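\documentclass[prx,aps,onecolumn,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\dep}{{\rm dep}}

\begin{document}

\title{Noisy Quantum Trees: An Exact Criterion for Linear Logical Error\\ with Arbitrary Qubit Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a noisy quantum tree, every node encodes one qubit into $b\ge2$ qubits, and errors are corrected only after the leaves are reached. Yadavalli and Marvian proved that under Pauli noise of strength $p$ the logical error stays $O(p)$ at all depths for stabilizer encoders of distance at least two, and for one encoder of distance one. We determine all qubit encoders, Clifford or not, that give such protection against general independent noise. The decoder is assumed to be noiseless and to know the encoders and the noise channels. To each encoder we attach a number $\lambda$, the larger of the spectral radii of two explicit matrices. If $\lambda<1$, the logical error is $O(p)$ at all depths for arbitrary independent noise on the edges and nodes, including coherent noise and faulty ancillas. If $\lambda=1$, depolarizing noise causes a logical error $\Omega(\sqrt p)$ in the infinite tree. If $\lambda>1$, this error stays above a positive constant for every $p>0$. We also give a necessary and sufficient condition for $O(p)$ expected logical error when the encoders are independent and identically distributed, and prove that Haar-random encoders satisfy it for every $b\ge2$. Finally, almost every fixed encoder transmits classical information to infinite depth when all edges carry the same sufficiently weak noise.
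\end{abstract}

\maketitle

\section{Introduction}

Spreading a qubit over many systems hides it from local noise, but the process that spreads it is itself noisy. Trees are the simplest setting in which one can ask which effect prevails. In the classical version, each node sends copies of a bit to $b$ children through channels that flip it with probability $p$. The leaves of a deep tree remain correlated with the root exactly when $b(1-2p)^2>1$ \cite{KS,EKPS}.

Yadavalli and Marvian \cite{YM} introduced the quantum version, in which each node applies an isometry $V:\mathbb C^2\to(\mathbb C^2)^{\otimes b}$. Their main result is that a qubit can survive an infinite noisy tree with no error correction along the way. For Pauli noise of strength $p$, they bounded the logical error by a constant times $p$, uniformly in the depth, in two situations. The first is when $V$ encodes a stabilizer code of distance $d\ge2$. The second is the \emph{Bell tree}, whose encoder is a Hadamard gate followed by the two-qubit repetition code. They also proved that information decays above certain noise levels. Non-Clifford encoders, Haar-random encoders and coherent noise were left as open directions.

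We say that a tree gives \emph{linear protection} if its logical error is $O(p)$, uniformly in the depth, for all independent noise of strength $p$. In this paper we find every qubit encoder with this property. The answer depends only on the $b$ channels from the input of $V$ to its individual outputs. From these channels we form two matrices, with spectral radii $\kappa$ and $\mu$, and prove that
\begin{equation}\label{eq:intro}
V\text{ gives linear protection}\quad\Longleftrightarrow\quad \lambda:=\max\{\kappa,\mu\}<1 .
\end{equation}
The encoders for which Ref.~\cite{YM} proves protection of a qubit all have $\lambda=0$.

For instance, replace the Hadamard gate of the Bell tree by any gate that tilts the $z$ axis of the Bloch sphere by an angle $\vartheta\in[0,\pi]$. Then $\lambda=2\cos^2\vartheta$, so linear protection holds precisely for $\pi/4<\vartheta<3\pi/4$. Unless $\vartheta=\pi/2$, the concatenated code has distance one at every depth.

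The method also applies to random trees. If every node has an independent Haar-random encoder, then with probability one the tree has a non-zero noise threshold for the transmission of entanglement. This holds already for $b=2$.

\subsection*{Comparison with earlier work}

Sommers, Huse and Gullans \cite{SHG} classified the growth of the code distance in binary Clifford trees. They obtained phase diagrams for such trees, numerically for Pauli noise and from exact recursions for heralded noise. Fert\'e and Cao \cite{FC} studied two noiseless non-Clifford tree models, and located the transition beyond which measuring a fraction of the leaves reveals nothing about the root. Kim and Kastoryano \cite{KK} proved that suitable entanglement renormalization circuits approximately correct erasures of their outputs.

The condition $\kappa<1$ has two close precedents. Janson and Mossel \cite{JM} proved that, for an ergodic classical Markov chain on a tree, the Kesten--Stigum threshold decides whether the root can be inferred from very noisy observations of the leaves. For erasures their proof assumes that all transition probabilities are positive. In our problem the environment plays the role of their observer. Sang, Hsieh and Zou \cite{SHZ} argued, from perturbation theory and a scaling hypothesis, that a code built from a conformal field theory has a threshold against noise on its outputs exactly when the relevant scaling dimensions exceed $1/2$. On a tree the analogous condition is $\kappa<1$. We find that this condition is not sufficient in general: there are encoders with arbitrarily small $\kappa$ for which $\mu=2$.

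Our decoder is recursive, as in Refs.~\cite{RDM,FKSS,YM}. We analyze it through the duality between recovery and decoupling from the environment \cite{SW,KSW,BO}. The lower bounds adapt the second-moment method of Kesten and Stigum \cite{KS,MP}. The main new step is Lemma~\ref{lem:block}. It splits an error at an unknown leaf into orthogonal parts, one for each ancestor of the leaf, and bounds the harm done by each part by the harm of losing that ancestor.

\subsection*{Overview of Results}

\begin{itemize}
\item In Sec.~\ref{sec:criterion} we state the classification of fixed encoders (Theorem~\ref{thm:fixed}) and the criterion for random encoders (Theorem~\ref{thm:random}). We apply them to all Clifford encoders and to two non-Clifford families.
\item In Sec.~\ref{sec:decoder} we construct a decoder that works whenever the information held by single qubits, summed over the whole tree, is finite.
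\item In Sec.~\ref{sec:leak} we show that this sum is finite when $\lambda<1$, and has finite mean for Haar-random trees.
\item In Sec.~\ref{sec:lower} we prove the converse bounds, including the critical case $\lambda=1$.
\item In Sec.~\ref{sec:classical} we show that almost every encoder transmits classical information under weak identical noise on the edges.
\end{itemize}

\section{The setup: Noisy Trees with General Encoders}\label{sec:setup}

\subsection{Noise and logical error}

Fix $b\ge2$. We label the nodes by words $w$ over $\{1,\dots,b\}$. The root is the empty word $\emptyset$, the level of $w$ is its length $|w|$, and $u\prec w$ means that $u$ is a strict ancestor of $w$. The qubit entering node $w$ is called qubit $w$. Ideally, node $w$ applies an isometry $V_w:\mathbb C^2\to(\mathbb C^2)^{\otimes b}$, whose outputs are the qubits $w1,\dots,wb$. We write $V^{[k]}$ for the ideal isometry from the root to level $k$.

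Let $|\Phi\rangle=(|00\rangle+|11\rangle)/\sqrt2$ be a state of a reference qubit $R$ and an input qubit. For a channel $\mathcal G$ with a qubit input, put $J(\mathcal G)=(\id\otimes\mathcal G)(|\Phi\rangle\langle\Phi|)$. Its \emph{infidelity} with respect to an isometry $V$ is
\begin{equation}
1-\langle\Phi|(I\otimes V^\dagger)\,J(\mathcal G)\,(I\otimes V)|\Phi\rangle .
\end{equation}
For a Pauli channel and $V=I$, this is the total probability of error.

In \emph{noise of strength $p$}, each node $w$ applies some channel with infidelity at most $p$ with respect to $V_w$, and each edge applies some qubit channel with infidelity at most $p$ with respect to $I$. These channels act independently and need not be equal. The noise on the nodes accounts for faulty gates and ancillas. Let $\cE_T$ be the resulting channel from the root to the $b^T$ qubits at level $T$.

The \emph{logical error} $r(\cE)$ of a channel $\cE$ is the least infidelity of $\cR\circ\cE$ with respect to $I$, over all decoding channels $\cR$. Thus the decoder is noiseless and may depend on both the encoders and the noise. If $r(\cE)<1/2$, then $\cE$ transmits entanglement, since a separable state has fidelity at most $1/2$ with $|\Phi\rangle$.

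Let $r_T(p)$ be the largest value of $r(\cE_T)$ over all noise of strength $p$. For $p\le3/4$, let $r^\dep_T(p)\le r_T(p)$ be the value when the nodes are perfect and every edge carries the depolarizing channel
\begin{equation}
\cM_\epsilon(\rho)=(1-\epsilon)\rho+\epsilon\,\frac I2,\qquad \epsilon=\frac{4p}3 .
\end{equation}
Both quantities are non-decreasing in $T$, because $\cE_{T+1}$ is $\cE_T$ followed by a channel. We denote their limits by $r_\infty(p)$ and $r^\dep_\infty(p)$. Linear protection means $r_\infty(p)=O(p)$.

\subsection{Leakage into a single qubit}

A qubit channel $\cT$ acts on Bloch vectors as $x\mapsto Ax+t$, where $A$ is a real $3\times3$ matrix with operator norm $\|A\|\le1$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. For a Hermitian operator $O=o_0I+o\cdot\sigma$, let $|O|_\circ=|o|$ be the operator norm of its traceless part. Then $|\cT^\dagger(O)|_\circ=|A^\tp o|$.

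We define the \emph{leakage} $\chi(\cT)$ to be the least constant such that
\begin{equation}\label{eq:chi}
|\cT^\dagger(O)|_\circ^2\le\chi(\cT)\,\Tr[\cT(I/2)\,O^2]\qquad\text{for all Hermitian }O .
\end{equation}
It is the best signal-to-noise ratio with which an observable on the output detects the input. The next lemma, proved in Appendix~\ref{app:chi}, relates it to the Bures distance $B$, which is reviewed in Appendix~\ref{app:bures}.

\begin{lemma}\label{lem:chi}
Let $\cT$ be a qubit channel with Bloch action $x\mapsto Ax+t$, and let $\rho_j^\pm=(I\pm\sigma_j)/2$.
\begin{itemize}
\item[(a)] $\chi(\cT)\le1$. If $|t|<1$, then $\chi(\cT)\le\|A\|^2/(1-|t|^2)$.
\item[(b)] If $|t|<1$, then $\chi(\cS\circ\cT)\le\chi(\cS)\|A\|^2/(1-|t|)$ for every qubit channel $\cS$.
\item[(c)] $\chi(\cT)\le\sum_{j=1}^3B^2\big(\cT(\rho_j^+),\cT(\rho_j^-)\big)$.
\item[(d)] $B^2\big(J(\cT),\frac I2\otimes\cT(\frac I2)\big)\le3\chi(\cT)$.
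\end{itemize}
\end{lemma}

Let $\cT_{u\to w}$ be the channel from qubit $u$ to a descendant qubit $w$ in the \emph{noiseless} tree, with all other qubits discarded, and let $\cT_{w\to w}=\id$. Its leakage is $\chi_{u\to w}$. When $u$ is the root we write $\cT_w$ and $\chi_w$. The Bloch action of $\cT_w$ is $x\mapsto A_wx+t_w$, and $\tau_w=\cT_w(I/2)$.

\section{The criterion for linear protection}\label{sec:criterion}

The two theorems of this section are proved in Secs.~\ref{sec:decoder}--\ref{sec:lower}.

\subsection{Trees with a fixed encoder}

Suppose that $V_w=V$ for all $w$. Then $\cT_1,\dots,\cT_b$ are the single-qubit marginals of $V$, and $\cT_{wi}=\cT_i\circ\cT_w$. Define
\begin{equation}
\kappa=\text{spectral radius of the $9\times9$ matrix }\sum_{i=1}^bA_i\otimes A_i .
\end{equation}
Equivalently, $\kappa$ is the spectral radius of the map $\Gamma(Y)=\sum_iA_i^\tp YA_i$ on $3\times3$ matrices, which satisfies
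\begin{equation}\label{eq:Gamma}
\Gamma^k(Y)=\sum_{|w|=k}A_w^\tp YA_w .
\end{equation}

The second number concerns pure states that stay pure along a branch. Let $\cP$ be the set of pure states that occur as an output of some non-unitary $\cT_i$. A non-unitary qubit channel has at most two pure outputs (see Appendix~\ref{app:chi}), so $|\cP|\le2b$. For a pure density operator $\psi$, write $\psi^\perp=I-\psi$. If $\cT_i(\psi)=\phi$ is pure, then the positive operator $\cT_i^\dagger(\phi^\perp)$ has zero expectation in $\psi$. Therefore
\begin{equation}\label{eq:pop}
\cT_i^\dagger(\phi^\perp)=a_i(\psi)\,\psi^\perp,\qquad a_i(\psi):=\Tr[\phi^\perp\cT_i(\psi^\perp)] .
\end{equation}
Define
\begin{equation}
\mu=\text{spectral radius of the matrix }M_{\psi\phi}=\sum_{i:\,\cT_i(\psi)=\phi}a_i(\psi),\qquad\psi,\phi\in\cP ,
\end{equation}
with $\mu=0$ if $\cP$ is empty. If $\psi$ is regarded as a vacuum and $\psi^\perp$ as an excitation, then $\mu$ is the factor by which the mean number of excitations grows per level.

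\begin{theorem}\label{thm:fixed}
Let every node carry the same isometry $V:\mathbb C^2\to(\mathbb C^2)^{\otimes b}$, and let $\lambda=\max\{\kappa,\mu\}$. There are constants $C,c>0$, depending only on $V$, such that:
\begin{itemize}
\item[(i)] If $\lambda<1$, then $r_\infty(p)\le Cp$ for all $p$.
\item[(ii)] If $\lambda=1$, then $r^\dep_\infty(p)\ge c\sqrt p$ for all $0<p\le3/4$.
\item[(iii)] If $\lambda>1$, then $r^\dep_\infty(p)\ge c$ for all $0<p\le3/4$.
\end{itemize}
\end{theorem}

This gives Eq.~\eqref{eq:intro}. In case (i), entanglement propagates to infinite depth for all noise of strength $p<1/(2C)$.

\subsection{Trees with random encoders}

\begin{theorem}\label{thm:random}
Let the encoders $V_w$ be drawn independently from one probability distribution on the isometries $\mathbb C^2\to(\mathbb C^2)^{\otimes b}$. The following are equivalent:
\begin{itemize}
\item[(a)] $\sum_w\EE\,\chi_w<\infty$, where the sum is over all nodes of the infinite tree.
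\item[(b)] There is a constant $C$ such that $\EE\,r_\infty(p)\le Cp$ for all $p$.
\item[(c)] There is a constant $C$ such that $\EE\,r^\dep_\infty(p)\le Cp$ for all $p\le3/4$.
\end{itemize}
The Haar distribution satisfies these conditions for every $b\ge2$.
\end{theorem}

Since $r_\infty(p)$ is monotone in $p$, condition (b) implies that $r_\infty(p)\to0$ almost surely as $p\to0$. Hence almost every Haar-random tree transmits entanglement to infinite depth below a positive noise level, which depends on the tree. The noise may be chosen with knowledge of the encoders.

\subsection{Example: Stabilizer trees}

If $A_w=0$ for all $w$ at some level $k$, then $\Gamma^k=0$, and Eq.~\eqref{eq:pop} gives $M^k=0$. Thus $\lambda=0$. This happens with $k=1$ for every code of distance $d\ge2$, whether or not it is a stabilizer code, and with $k=2$ for the Bell tree. For Clifford encoders we obtain a complete dichotomy.

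\begin{corollary}
Let every node carry the same Clifford encoder $V$. If the code $V^{[3]}$ has distance at least two, then $r_\infty(p)=O(p)$. Otherwise $r^\dep_\infty(p)\ge1/2$ for all $0<p\le3/4$.
\end{corollary}

\begin{proof}
In the first case $A_w=0$ for $|w|=3$, so $\lambda=0$.

For the second case, note that each $\cT_i^\dagger(\sigma_j)$ is $0$, $\pm I$, or $\pm\sigma_l$ for some $l\in\{1,2,3\}$. Draw an arrow $j\to l$ whenever the last possibility occurs for some $i$. Then $V^{[k]}$ has a non-trivial logical Pauli operator of weight one exactly when this graph has a walk of length $k$. A walk of length three on three vertices contains a cycle, so such an operator exists at every depth.

Lemma~1 of Ref.~\cite{YM} states that, under depolarizing noise,
$\|\cE_T-\cE_T\circ\mathcal D_l\|_\diamond^2\le2(1-\epsilon)^Tm$
whenever $V^{[T]}$ has a logical $\sigma_l$ of weight $m$. Here $\mathcal D_l$ is complete dephasing in the eigenbasis of $\sigma_l$. Since $\cE_T\circ\mathcal D_l$ breaks entanglement, taking $m=1$ and $T\to\infty$ proves the claim.
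\end{proof}

\subsection{Example: Tilted Bell trees and Dicke trees}\label{sec:examples}

Let $V$ be a single-qubit unitary followed by the repetition encoder $|0\rangle\mapsto|0\rangle^{\otimes b}$, $|1\rangle\mapsto|1\rangle^{\otimes b}$. Then $t_i=0$ and $A_i=\hat z\,\hat n^\tp$ for a unit vector $\hat n$. Writing $\hat n\cdot\hat z=\cos\vartheta$, we get $\kappa=b\cos^2\vartheta$. The set $\cP$ consists of $|0\rangle\langle0|$ and $|1\rangle\langle1|$, and their images have Bloch length $|\cos\vartheta|$. So $\mu=0$, except that $\mu=b$ when $\cos^2\vartheta=1$. In all cases
\begin{equation}
\lambda=b\cos^2\vartheta .
\end{equation}

Next let $b\ge5$, let $V|0\rangle=|0\rangle^{\otimes b}$, and let $V|1\rangle$ be the uniform superposition of all strings of weight two. Then $A_i=(2/b)\hat z\hat z^\tp$, $\cP=\{|0\rangle\langle0|\}$ and $a_i=2/b$. Hence $\kappa=4/b<1$, whereas $\mu=2$. This shows that $\mu$ cannot be dropped from the criterion.

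\section{Recursive Decoding of Trees with Finite Leakage}\label{sec:decoder}

In this section we prove that (a) implies (b) in Theorem~\ref{thm:random}. We decode $k$ levels at a time. As noted in Ref.~\cite{YM}, faults inside such a block cause logical errors at first order. This contribution, however, is proportional to the physical error $p$, so it is not amplified from one block to the next. What has to be controlled is the coefficient of the error inherited from the subtrees below the block.

\subsection{Reduction to depolarizing noise}

The first step turns every subtree into an exactly depolarizing channel, at the price of a constant factor. It combines two known ideas. A channel with no coherent error differs from the identity only by the order of its infidelity \cite{KLDF}, and a linear map can be made completely positive by mixing it with depolarizing noise \cite{HE}.

\begin{lemma}\label{lem:depol}
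For every channel $\cE$ with a qubit input, there is a decoder $\cR$ such that $\cR\circ\cE=\cM_\epsilon$, where $\epsilon=\min\{1,16\,r(\cE)\}$.
\end{lemma}

\begin{proof}
We may assume $r:=r(\cE)<1/16$. Let $\cN$ be $\cE$ followed by an optimal decoder, with Bloch action $x\mapsto Nx+n$. Its fidelity is $(1+\Tr N)/4$, so $\Tr(I-N)=4r$. No further rotation can increase $\Tr N$, and therefore $N$ is symmetric. As $\|N\|\le1$, we have $0\le I-N\le4rI$. If $n\ne0$, the input $x=n/|n|$ gives $x^\tp Nx+|n|\le1$. Thus $|n|\le4r$.

It follows that $\cN$ has a trace-preserving linear inverse, and that $N^{-1}-I\ge0$, $\Tr(N^{-1}-I)\le8r$ and $|N^{-1}n|\le8r$. By diagonalizing $N$, we see that the Hermitian operator
\[
J(\cN^{-1})-|\Phi\rangle\langle\Phi|
=\frac14\Big[-I\otimes(N^{-1}n)\cdot\sigma+\sum_{j,l}(N^{-1}-I)_{jl}\,\sigma_l^\tp\otimes\sigma_j\Big]
\]
has norm at most $4r$. For $\epsilon=16r$ this gives
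$J(\cM_\epsilon\circ\cN^{-1})=(1-\epsilon)J(\cN^{-1})+\epsilon I/4\ge0$.
So $\cM_\epsilon\circ\cN^{-1}$ is a channel, and we append it to the decoder.
\end{proof}

\subsection{Decoding one block}

For $u\prec v$, let $u^+$ be the child of $u$ on the path to $v$. Put
\begin{equation}\label{eq:g}
g_v=\chi_v+3\sum_{u\prec v}\chi_u\,\chi_{u^+\to v}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $\cE_k$ be a tree of depth $k$ with arbitrary encoders and noise of strength $p$. Let each leaf $v$ then pass through $\cM_{\epsilon_v}$, where $0\le\epsilon_v\le1$. Then
\begin{equation}\label{eq:block}
r\Big(\bigotimes_v\cM_{\epsilon_v}\circ\cE_k\Big)\le3\sum_vg_v\epsilon_v+3\sum_{\{v,v'\}}\epsilon_v\epsilon_{v'}+108\,b^{2k}p ,
\end{equation}
where the second sum is over unordered pairs of distinct leaves.
\end{lemma}

The proof measures the correlation between the reference $R$ and an environment $E$. For a positive operator $\omega$ on $RE$, not necessarily normalized, let
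\begin{equation}
\Delta(\omega)=\min_{\zeta\ge0}B^2\Big(\omega,\frac I2\otimes\zeta\Big).
\end{equation}
For a vector $\xi$ on $R$, the leaves and $E$, let $\Delta(\xi)$ be $\Delta$ of its marginal on $RE$. We use four properties, which are proved in Appendix~\ref{app:bures}.
\begin{itemize}
\item[(D1)] If $W$ is a Stinespring isometry of $\cE$, then $r(\cE)\le\Delta\big((I\otimes W)|\Phi\rangle\big)$.
\item[(D2)] $\sqrt{\Delta(\xi)}\le\sqrt{\Delta(\xi')}+\|\xi-\xi'\|$.
\item[(D3)] $\Delta(\omega+\omega')\le\Delta(\omega)+\Delta(\omega')$.
\item[(D4)] If $K:E\to E'\otimes F$ is linear and $\Lambda(\cdot)=\Tr_F[K(\cdot)K^\dagger]$, then $\Delta\big((\id\otimes\Lambda)(\omega)\big)\le\|K\|^2\Delta(\omega)$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
We first take the block to be noiseless, and omit the identity on $R$ from the notation.

\emph{Step 1: Removing multiple errors.} Let $\pi(P)$ be the probability that the depolarizing channels apply the Pauli string $P$. The purified output is
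\[
\xi=\sum_P\sqrt{\pi(P)}\;PV^{[k]}|\Phi\rangle\otimes|P\rangle_E .
\]
Let $\xi'$ be the part of this sum in which $P$ has weight at most one. By the union bound,
\begin{equation}\label{eq:trunc}
\|\xi-\xi'\|^2\le\sum_{\{v,v'\}}\epsilon_v\epsilon_{v'} .
\end{equation}
We denote the error $\sigma_j$ on leaf $v$ by $\sigma_j^{(v)}$, and the corresponding state of $E$ by $|v,j\rangle$. Its probability $\pi_v$ is at most $\epsilon_v/4$.

\emph{Step 2: Moving a single error towards the root.} For $u\preceq v$, let $O^u_{vj}=\cT_{u\to v}^\dagger(\sigma_j)$, an operator on qubit $u$. Equation~\eqref{eq:chi} gives $|O^u_{vj}|_\circ^2\le\chi_{u\to v}$. For $u\prec v$ we have $V_u^\dagger O^{u^+}_{vj}V_u=O^u_{vj}$, and so
\[
O^{u^+}_{vj}V_u=V_uO^u_{vj}+G^u_{vj},\qquad G^u_{vj}:=(I-V_uV_u^\dagger)\,O^{u^+}_{vj}V_u .
\]
The identity component of $O^{u^+}_{vj}$ does not contribute to $G^u_{vj}$. Hence
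\begin{equation}\label{eq:G}
V_u^\dagger G^u_{vj}=0,\qquad\|G^u_{vj}\|^2\le\chi_{u^+\to v}.
\end{equation}
Let $V^{[k]}\{u,G\}$ be the operator obtained from $V^{[k]}$ by replacing $V_u$ with $G$. Applying the decomposition at each ancestor of $v$ in turn gives
\begin{equation}\label{eq:tele}
\sigma_j^{(v)}V^{[k]}=V^{[k]}O^\emptyset_{vj}+\sum_{u\prec v}V^{[k]}\{u,G^u_{vj}\}.
\end{equation}
Accordingly $\xi'=\xi_*+\sum_{|u|<k}\xi_u$, where
\begin{align*}
\xi_*&=\sqrt{\pi(I)}\,V^{[k]}|\Phi\rangle\otimes|I\rangle+\sum_{v,j}\sqrt{\pi_v}\,V^{[k]}O^\emptyset_{vj}|\Phi\rangle\otimes|v,j\rangle,\\
\xi_u&=\sum_{v\succ u}\sum_j\sqrt{\pi_v}\,V^{[k]}\{u,G^u_{vj}\}|\Phi\rangle\otimes|v,j\rangle .
\end{align*}

\emph{Step 3: Orthogonality.} These vectors are supported on mutually orthogonal subspaces of the leaves. To see this, take $u\ne u'$ with $|u|\ge|u'|$, and consider $V^{[k]}\{u',G^{u'}_{v'j'}\}^\dagger\,V^{[k]}\{u,G^u_{vj}\}$. The layers deeper than $|u|$ are the same isometries on both sides, and they cancel. What remains contains the factor $V_u^\dagger G^u_{vj}=0$. The same argument gives $V^{[k]\dagger}V^{[k]}\{u,G^u_{vj}\}=0$. So the marginal of $\xi'$ on $RE$ is the sum of the marginals of its parts, and (D3) yields
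\begin{equation}\label{eq:split}
\Delta(\xi')\le\Delta(\xi_*)+\sum_{|u|<k}\Delta(\xi_u).
\end{equation}

\emph{Step 4: Bounding each part.} If we delete the traceless part of every $O^\emptyset_{vj}$ from $\xi_*$, we obtain the product of $V^{[k]}|\Phi\rangle$ with a vector on $E$. Such a product has $\Delta=0$. By (D2),
\[
\Delta(\xi_*)\le\sum_{v,j}\pi_v|O^\emptyset_{vj}|_\circ^2\le\sum_v\epsilon_v\chi_v .
\]
The vector $\xi_u$ is the output of the tree in which node $u$ applies
\[
K_u=\sum_{v\succ u}\sum_j\sqrt{\pi_v}\,G^u_{vj}\otimes|v,j\rangle
\]
and all other nodes are unchanged. By Eq.~\eqref{eq:G}, $\|K_u\|^2\le\sum_{v\succ u}\epsilon_v\chi_{u^+\to v}$. When the leaves are traced out, the isometries at all nodes other than $u$ and its ancestors cancel. The marginal of $\xi_u$ on $RE$ is therefore $(\id\otimes\Lambda_u)(J(\cT_u))$, where $\Lambda_u$ applies $K_u$ and discards the children of $u$. Property (D4) and Lemma~\ref{lem:chi}(d) give
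\[
\Delta(\xi_u)\le3\chi_u\sum_{v\succ u}\epsilon_v\chi_{u^+\to v}.
\]
Inserting these bounds in Eq.~\eqref{eq:split}, we find $\Delta(\xi')\le\sum_vg_v\epsilon_v$.

\emph{Step 5: Restoring the noise in the block.} The block has at most $3b^k$ noisy nodes and edges. By Eq.~\eqref{eq:dilation}, the Stinespring isometry of each one is within $2\sqrt p$ of the ideal isometry tensored with a fixed unit vector. The true purified output is thus within $6b^k\sqrt p$ of $\xi\otimes|e\rangle$, for a unit vector $|e\rangle$ of the additional environment. Appending $|e\rangle$ does not increase $\Delta$, by (D4). From (D1), (D2) and Eq.~\eqref{eq:trunc}, the logical error $r$ satisfies
\[
\sqrt r\le\Big(\sum_vg_v\epsilon_v\Big)^{1/2}+\Big(\sum_{\{v,v'\}}\epsilon_v\epsilon_{v'}\Big)^{1/2}+6b^k\sqrt p .
\]
Squaring and using the Cauchy--Schwarz inequality proves Eq.~\eqref{eq:block}.
\end{proof}

\subsection{Analysis of the recursion\\ (Proof that (a) implies (b) in Theorem~\ref{thm:random})}

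Let $x_k=\sum_{|w|=k}\EE\,\chi_w$, and assume that $\sum_kx_k<\infty$. The two factors in each product $\chi_u\chi_{u^+\to v}$ depend on disjoint sets of encoders. Hence
\[
\sum_{|v|=k}\EE\,g_v=x_k+3b\sum_{\ell=0}^{k-1}x_\ell\,x_{k-1-\ell}.
\]
The right side is summable in $k$, so we can fix $k\ge1$ for which it is at most $1/192$.

A tree of depth $T+k$ is a block of depth $k$ followed by $b^k$ subtrees of depth $T$. Let $r^{(v)}$ be the value of $r_T(p)$ for the subtree rooted at $v$. We decode each subtree by Lemma~\ref{lem:depol}, so that $\epsilon_v\le16r^{(v)}$, and then apply Lemma~\ref{lem:block}. Maximizing over the noise gives
\[
r_{T+k}(p)\le48\sum_vg_v\,r^{(v)}+768\sum_{\{v,v'\}}r^{(v)}r^{(v')}+108\,b^{2k}p .
\]
The variables $r^{(v)}$ are independent of one another and of the encoders in the block. Therefore $y_T=\EE\,r_T(p)$ obeys
\begin{equation}\label{eq:rec}
y_{T+k}\le\frac14y_T+384\,b^{2k}y_T^2+108\,b^{2k}p,\qquad y_0=0 .
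\end{equation}
Let $p\le p_0:=(576\,b^{2k})^{-2}$. If $y_T\le216\,b^{2k}p$, then the quadratic term is at most $y_T/4$, and so $y_{T+k}\le216\,b^{2k}p$. By induction and monotone convergence,
\begin{equation}
\EE\,r_\infty(p)\le216\,b^{2k}p\qquad\text{for }p\le p_0 .
\end{equation}
For $p>p_0$ we have $r_\infty(p)\le1<p/p_0$. This proves (b). \qed

\section{Bounds on the total leakage}\label{sec:leak}

\subsection{Fixed encoders (Proof of Theorem~\ref{thm:fixed}(i))}

A fixed encoder is a special case of a random one, so it suffices to show that $\lambda<1$ implies $\sum_w\chi_w<\infty$. Since $\kappa<1$, Eq.~\eqref{eq:Gamma} gives
\begin{equation}\label{eq:Asum}
\sum_w\|A_w\|^2\le\sum_{k\ge0}\Tr\Gamma^k(I)<\infty .
\end{equation}
In particular no $\cT_i$ is unitary, and $\cP$ contains all pure outputs of all the $\cT_i$. Lemma~\ref{lem:chi}(a) would finish the proof if the states $\tau_w$ stayed away from the pure states. The remaining nodes are controlled by $\mu$.

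We measure distances between qubit states by their Bloch vectors. Choose $\eta>0$ so that distinct elements of the finite set $\cP\cup\bigcup_i\cT_i(\cP)$ are more than $2\eta$ apart. By compactness, there is a $\delta\in(0,1)$ such that any output of any $\cT_i$ with Bloch length greater than $1-\delta$ lies within $\eta$ of an element of $\cP$. If $\cP$ is empty, this means that there are no such outputs.

Call $w$ \emph{mixed} if $|t_w|\le1-\delta$. The root is mixed. For every mixed $w$, Lemma~\ref{lem:chi}(a) gives $\chi_w\le\|A_w\|^2/\delta$.

Suppose that $w$ is not mixed. Write $w=u\,i_0i_1\cdots i_m$, where $u$ is its last mixed ancestor and $m\ge0$. For $0\le s\le m$, choose $\psi_s\in\cP$ within $\eta$ of $\tau_{ui_0\cdots i_s}$. Channels do not increase distances, so $\cT_{i_s}(\psi_{s-1})$ is within $2\eta$ of $\psi_s$ for $s\ge1$. By the choice of $\eta$, these two states are equal. Equation~\eqref{eq:pop} now yields
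\[
\cT_{u\to w}^\dagger(\psi_m^\perp)=a\,\cT_{i_0}^\dagger(\psi_0^\perp)\le aI,\qquad a:=\prod_{s=1}^ma_{i_s}(\psi_{s-1}).
\]
So every output of $\cT_{u\to w}$ is within squared Bures distance $2-2\sqrt{1-a}\le2a$ of $\psi_m$. Any two outputs are then within squared distance $8a$, and Lemma~\ref{lem:chi}(c) gives $\chi_{u\to w}\le24a$. By Lemma~\ref{lem:chi}(b),
\[
\chi_w\le24\,a\,\|A_u\|^2/\delta .
\]
For fixed $u$, $i_0$ and $m$, the sum of $a$ over all such $w$ is at most the sum of the entries of $M^m$. We conclude that
\begin{equation}
\sum_w\chi_w\le\frac1\delta\Big(\sum_u\|A_u\|^2\Big)\Big(1+24b\sum_{m\ge0}\sum_{\psi,\phi\in\cP}(M^m)_{\psi\phi}\Big).
\end{equation}
This is finite by Eq.~\eqref{eq:Asum} and $\mu<1$. \qed

\subsection{Haar-random encoders}

We verify condition (a) of Theorem~\ref{thm:random}. Let $V$ be Haar-random and let $x\in\mathbb R^3$. The operator $Y=V(x\cdot\sigma)V^\dagger$ is traceless, with $\|Y\|_2^2=2|x|^2$. Hence $\sum_P(\Tr PY)^2=2^{b+1}|x|^2$, where $P$ runs over the $4^b-1$ non-identity Pauli strings. These strings are unitarily equivalent, so all terms have the same mean. Since $(A_ix)_j=\frac12\Tr[\sigma_j^{(i)}Y]$, we obtain
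\begin{equation}
\EE\,|A_ix|^2=\gamma|x|^2,\qquad\gamma=\frac{3\cdot2^{b-1}}{4^b-1}\le\frac85\,2^{-b}.
\end{equation}
By independence of the encoders, $\EE\,\|A_u\|_2^2=3\gamma^{|u|}$.

Let $w=ui$. We have $\|A_w\|\le\|A_u\|$, and $\min\{1,z\}\le z^{4/5}$ for $z\ge0$. Lemma~\ref{lem:chi}(a) therefore gives
\begin{equation}\label{eq:frac}
\chi_w\le\|A_u\|_2^{8/5}\,(1-|t_w|^2)^{-4/5}
\end{equation}
whenever $|t_w|<1$.

The Bloch vector $t$ of one qubit of a Haar-random pure state of $b$ qubits has density proportional to $(1-|t|^2)^{2^{b-1}-2}$ on the unit ball \cite{ZS}. Thus $C_b:=\EE\,(1-|t|^2)^{-4/5}$ is finite for every $b\ge2$. The fractional power is needed because $\EE\,(1-|t|^2)^{-1}$ diverges for $b=2$.

Condition on the encoders at the strict ancestors of $u$. This fixes $A_u$ and $\tau_u$. Since $\tau_u$ is a mixture of two pure states, $t_w$ is a fixed convex combination of two vectors, each distributed as $t$. The function $(1-|t|^2)^{-4/5}$ is convex, so the last factor in Eq.~\eqref{eq:frac} has conditional mean at most $C_b$. Jensen's inequality now gives
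\[
\sum_{|w|=k}\EE\,\chi_w\le C_b\,b^k\,(3\gamma^{k-1})^{4/5}.
\]
This is summable if $b^5\gamma^4<1$. We have $b^5\gamma^4\le(8/5)^4\,b^5\,16^{-b}$. The right side equals $512/625$ at $b=2$ and decreases with $b$. \qed

\section{Lower bounds on the logical error}\label{sec:lower}

In this section the nodes are perfect and every edge carries $\cM_\epsilon$. We realize this noise as follows. With probability $\epsilon$, independently on each edge, the environment takes the qubit and replaces it by a maximally mixed one. It keeps the qubits it has taken and a record of their locations. Let $\mathcal C_T$ be the channel from the root to this environment. As shown in Appendix~\ref{app:bures}, all pure inputs $\rho,\rho'$ satisfy
\begin{equation}\label{eq:disturb}
B^2\big(\mathcal C_T(\rho),\mathcal C_T(\rho')\big)\le16\,r_T^\dep(p).
\end{equation}

\subsection{Finite leakage is necessary\\ (End of the proof of Theorem~\ref{thm:random})}

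Clearly (b) implies (c). It remains to show that (c) implies (a).

Let $n$ be the number of edges in the tree of depth $T$. For $1\le|w|\le T$, the environment takes qubit $w$ and no other with probability $\epsilon(1-\epsilon)^{n-1}$. It then holds the state $\cT_w(\rho)$. The squared Bures distance is additive over the values of the record. Lemma~\ref{lem:chi}(c) and Eq.~\eqref{eq:disturb} therefore give
\[
\epsilon(1-\epsilon)^{n-1}\sum_{1\le|w|\le T}\chi_w\le48\,r_T^\dep(p).
\]
Take expectations, use (c) with $p=3\epsilon/4$, divide by $\epsilon$, and let $\epsilon\to0$. We obtain $\sum_{1\le|w|\le T}\EE\,\chi_w\le36C$ for every $T$. \qed

\subsection{Observables that track the root}

We return to a fixed encoder. The next lemma allows us to treat $\kappa$ and $\mu$ together.

\begin{lemma}\label{lem:obs}
Let $\nu\in\{\kappa,\mu\}$ be positive. There are Hermitian qubit operators $O_w$ and a constant $C_0$ such that $|O_\emptyset|_\circ>0$ and, for all $w$ and $k$,
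\begin{equation}\label{eq:obs}
\sum_{i=1}^b\cT_i^\dagger(O_{wi})=\nu\,O_w,\qquad\sum_{|w|=k}\Tr[\tau_wO_w^2]\le C_0\,\nu^k .
\end{equation}
\end{lemma}

\begin{proof}
Let $\nu=\kappa$. The spectral radius of a positive map on a matrix algebra is an eigenvalue with a positive semidefinite eigenvector \cite{EHK}. Taking the real part of this eigenvector, we obtain a real matrix $Q\ge0$, $Q\ne0$, with $\Gamma(Q)=\kappa Q$. Choose $x$ with $Qx\ne0$ and put
\[
O_w=(QA_wx)\cdot(\sigma-t_wI).
\]
Since $A_{wi}=A_iA_w$ and $t_{wi}=A_it_w+t_i$, we have $\cT_i^\dagger(O_{wi})=(A_i^\tp QA_iA_wx)\cdot(\sigma-t_wI)$. Summing over $i$ gives the first relation. Also $\Tr[\tau_wO_w^2]\le|QA_wx|^2\le\|Q\|\,x^\tp A_w^\tp QA_wx$. By Eq.~\eqref{eq:Gamma}, the sum of the last expression over level $k$ is $\kappa^k\|Q\|\,x^\tp Qx$.

Let $\nu=\mu$. By the Perron--Frobenius theorem there is a non-zero $h:\cP\to[0,1]$ with $Mh=\mu h$. Choose $\psi$ with $h(\psi)>0$, and let $\psi_w=\cT_w(\psi)$. Put $O_w=h(\psi_w)\psi_w^\perp$ if $\psi_u\in\cP$ for all $u\preceq w$, and $O_w=0$ otherwise. The first relation follows from Eq.~\eqref{eq:pop}. It implies that $\sum_{|w|=k}\Tr[\tau_wO_w]=\mu^kh(\psi)/2$. The second relation follows because $O_w^2\le O_w$.
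\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}(ii) and (iii)}

Take the operators of Lemma~\ref{lem:obs} with $\nu=\lambda\ge1$. Let $F$ be the set of $w$ such that the environment takes qubit $w$ but none of its ancestors. Given the record, the qubits in $F$ have the same joint state as in the noiseless tree. The environment measures
\[
S=\sum_{w\in F}O_w .
\]
Put $\theta=(1-\epsilon)\lambda$ and $\alpha_m=\epsilon\sum_{s=0}^m\theta^s$, and write $\alpha=\alpha_{T-1}$. For $1\le|w|\le T$ we have $\Pr(w\in F)=\epsilon(1-\epsilon)^{|w|-1}$. By Eq.~\eqref{eq:obs}, the mean of $S$ for the input $\rho$ is
\begin{equation}\label{eq:mean}
\langle S\rangle_\rho=\lambda\,\alpha\Tr[\rho\,O_\emptyset].
\end{equation}

Now take the input $I/2$. The terms $O_w^2$ contribute at most $C_0\lambda\alpha$ to $\langle S^2\rangle$. We group the terms $O_wO_{w'}$ with $w\ne w'$ by their last common ancestor $u$. Such a pair can lie in $F$ only if $w\succeq ui$ and $w'\succeq ui'$ for some $i\ne i'$. It then does so with probability
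\[
(1-\epsilon)^{|u|}\times\epsilon(1-\epsilon)^{|w|-|u|-1}\times\epsilon(1-\epsilon)^{|w'|-|u|-1}.
\]
Summing over $w$ and $w'$ with Eq.~\eqref{eq:obs}, we find that the contribution of $u$ is
\[
(1-\epsilon)^{|u|}\,\alpha_{T-|u|-1}^2\sum_{i\ne i'}\Tr\big[V\tau_uV^\dagger\,O_{ui}O_{ui'}\big].
\]
The operators $O_{ui}$ and $O_{ui'}$ act on different qubits, so $2O_{ui}O_{ui'}\le O_{ui}^2+O_{ui'}^2$. The last sum is therefore at most $b\sum_i\Tr[\tau_{ui}O_{ui}^2]$. Altogether,
\begin{equation}\label{eq:second}
\langle S^2\rangle_{I/2}\le C_0\lambda\,(\alpha+b\,\Sigma),\qquad\Sigma:=\sum_{\ell=0}^{T-1}\theta^\ell\alpha_{T-1-\ell}^2 .
\end{equation}

We apply the moment inequality \eqref{eq:moment} with the two eigenstates of $O_\emptyset$ as inputs. Their average is $I/2$, and by Eq.~\eqref{eq:mean} their means differ by $2\lambda\alpha|O_\emptyset|_\circ$. With Eqs.~\eqref{eq:disturb} and \eqref{eq:second}, this gives
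\begin{equation}\label{eq:lower}
r^\dep_\infty(p)\ge r_T^\dep(p)\ge\frac{c_0\,\alpha^2}{\alpha+b\,\Sigma},\qquad c_0:=\frac{\lambda|O_\emptyset|_\circ^2}{16C_0}.
\end{equation}

Suppose that $\lambda=1$, and take $T=\lfloor\epsilon^{-1/2}\rfloor$. Then $T\epsilon\le1$, so $\alpha=1-(1-\epsilon)^T$ lies between $T\epsilon/2$ and $T\epsilon$. It follows that $\alpha\ge\sqrt\epsilon/4$ and $\Sigma\le T\alpha^2\le T^2\epsilon\,\alpha\le\alpha$. Equation~\eqref{eq:lower} gives $r_\infty^\dep(p)\ge c_0\sqrt\epsilon/(4+4b)$, which proves (ii).

Suppose that $\lambda>1$, and put $\epsilon_0=1-\lambda^{-1/2}$. If $\epsilon\le\epsilon_0$, then $\theta\ge\sqrt\lambda$. Since $\theta^\ell\alpha_{T-1-\ell}\le\alpha$, we have $\Sigma\le\alpha^2\sum_\ell\theta^{-\ell}\le\alpha^2/\epsilon_0$. Also $\alpha\to\infty$ as $T\to\infty$, so Eq.~\eqref{eq:lower} gives $r^\dep_\infty(p)\ge c_0\epsilon_0/b$. If $\epsilon>\epsilon_0$, the choice $T=1$ gives $r^\dep_\infty(p)\ge c_0\epsilon_0/(1+b)$. This proves (iii). \qed

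\section{Classical information in generic trees}\label{sec:classical}

When $\kappa>1$, the redundancy that informs the environment also informs the receiver. A generic encoder therefore either protects the whole qubit or broadcasts a classical signal.

\begin{corollary}
Fix $b\ge2$. For Haar-almost every isometry $V$ there is a $p_*>0$ with the following property. If every node applies $V$ and every edge applies the same channel $\cN$ of infidelity less than $p_*$, then there are inputs $\rho,\rho'$ with $\inf_T\|\cE_T(\rho)-\cE_T(\rho')\|_1>0$.
\end{corollary}

\begin{proof}
Consider the function
\[
f(V)=\det\Big(I-\sum_iA_i\otimes A_i\Big)\prod_{i,i'}\det J(\cT_{i'}\circ\cT_i).
\]
It is real analytic on the connected manifold of isometries. For the first encoder of Sec.~\ref{sec:examples} with $\vartheta=\pi/2$, every $\cT_{i'}\circ\cT_i$ is completely depolarizing and $\sum_iA_i\otimes A_i$ is nilpotent. So $f$ does not vanish there, and hence $f\ne0$ almost everywhere.

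Let $f(V)\ne0$. Then $\kappa\ne1$, because $\kappa$ is an eigenvalue of $\Gamma$. Moreover, no $\cT_{i'}\circ\cT_i$ has a pure output, so $\mu=0$. If $\kappa<1$, the claim follows from Theorem~\ref{thm:fixed}(i) and Lemma~\ref{lem:depol}.

If $\kappa>1$, we use the usual Kesten--Stigum argument. By continuity, for weak noise the number $\tilde\kappa$ formed from the channels $\cN\circ\cT_i$ also exceeds one. The first construction in Lemma~\ref{lem:obs} works for any $b$ qubit channels, and we apply it to these. The observable $S=\sum_{|w|=T}O_w$ on the leaves has mean $\tilde\kappa^T\Tr[\rho O_\emptyset]$. Grouping pairs by their last common ancestor as before,
\[
\langle S^2\rangle_{I/2}\le C_0\tilde\kappa^T+bC_0\sum_{\ell=1}^T\tilde\kappa^{2T-\ell}=O(\tilde\kappa^{2T}).
\]
By Eq.~\eqref{eq:moment}, the Bures distance between the outputs for the two eigenstates of $O_\emptyset$ is bounded below uniformly in $T$. The claim follows from $B^2(\omega,\omega')\le\|\omega-\omega'\|_1$.
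\end{proof}

\section{Future Directions}

For a non-Clifford encoder with $\lambda\ge1$, Theorem~\ref{thm:fixed} limits the fidelity of recovery, but it does not decide whether some entanglement survives. It also leaves open which critical encoders attain the rate $\sqrt p$. We have not optimized the constants, and for the stabilizer trees of Ref.~\cite{YM} the decoders given there provide better numerical guarantees against Pauli noise. It would be useful to have good estimates of the threshold of the binary Haar-random tree. Finally, our decoder uses knowledge of the noise channels, and the criterion may change when it must work against unknown coherent noise.

\appendix

\section{Review of some useful facts about the Bures distance}\label{app:bures}

All spaces are finite dimensional. For positive operators $\omega,\omega'$, the Bures distance is defined by
\[
B^2(\omega,\omega')=\Tr\omega+\Tr\omega'-2\|\sqrt\omega\sqrt{\omega'}\|_1 .
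\]
It is a metric, and $B^2$ is additive over direct sums. By Uhlmann's theorem \cite{Uhl}, $B(\omega,\omega')$ is the least distance between a purification of $\omega$ and a purification of $\omega'$. For states, $B^2(\omega,\omega')$ is also the maximum over all measurements of $\sum_s(\sqrt{q(s)}-\sqrt{q'(s)})^2$, where $q$ and $q'$ are the two outcome distributions \cite{FuC}.

Measure a Hermitian operator $S$, and write $q-q'=(\sqrt q-\sqrt{q'})(\sqrt q+\sqrt{q'})$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:moment}
\big(\Tr[S(\omega-\omega')]\big)^2\le2\,B^2(\omega,\omega')\Tr[S^2(\omega+\omega')].
\end{equation}

\emph{Properties (D1)--(D4).} Property (D2) is the triangle inequality. For (D3), take direct sums of optimal pairs of purifications, using orthogonal purifying spaces. For (D4), apply $K$ to both vectors of an optimal pair. Their distance grows by a factor of at most $\|K\|$, and the second vector now purifies $\frac I2\otimes\Lambda(\zeta)$.

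For (D1), let $\omega$ be the marginal of $(I\otimes W)|\Phi\rangle$ on $RE$. Optimizing over the trace of $\zeta$ shows that $\Delta(\omega)=1-f^2$, where $f$ is the maximum of $\|\sqrt\omega\sqrt{I/2\otimes\zeta}\|_1$ over states $\zeta$. For the optimal $\zeta$, the state $\frac I2\otimes\zeta$ has a purification $|\Phi\rangle\otimes|\zeta\rangle_{E'E}$, with $E'$ as large as we wish. By Uhlmann's theorem, an isometry on the output of $\cE$ takes $(I\otimes W)|\Phi\rangle$ to a vector whose overlap with this purification is $f$. Discarding $E'$ gives a decoder with fidelity at least $f^2$.

\emph{Dilations of a channel close to an isometry.} Let a channel with a qubit input have infidelity at most $p$ with respect to $V$, and let $W$ be any Stinespring isometry for it. Then there is a unit vector $|e\rangle$ such that
\begin{equation}\label{eq:dilation}
\big\|W-V\otimes|e\rangle\big\|\le2\sqrt p .
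\end{equation}
Indeed, the partial inner product of $(I\otimes V)|\Phi\rangle$ with $(I\otimes W)|\Phi\rangle$ is a vector $f|e\rangle$ of the environment, with $|e\rangle$ a unit vector and $f\ge\sqrt{1-p}$. Hence $\|W-V\otimes|e\rangle\|_2^2=4(1-f)\le4p$.

To obtain Eq.~\eqref{eq:disturb}, apply Eq.~\eqref{eq:dilation} with $V=I$ to $\cE_T$ followed by an optimal decoder. Choose a dilation whose environment contains the output of $\mathcal C_T$. For every pure input $\rho$, the state $\mathcal C_T(\rho)$ is then within Bures distance $2\sqrt{r(\cE_T)}$ of one fixed marginal of $|e\rangle$. The triangle inequality gives the result.

\section{Properties of qubit channels}\label{app:chi}

\subsection{Proof of Lemma~\ref{lem:chi}}

Let $\tau=\cT(I/2)$ and $O=o_0I+o\cdot\sigma$.

(a) Kadison's inequality $\cT^\dagger(O^2)\ge\cT^\dagger(O)^2$ gives $\Tr[\tau O^2]\ge|\cT^\dagger(O)|_\circ^2$, so $\chi(\cT)\le1$. Moreover, $\Tr[\tau O^2]$ is at least the variance $|o|^2-(o\cdot t)^2\ge(1-|t|^2)|o|^2$, while $|\cT^\dagger(O)|_\circ\le\|A\|\,|o|$.

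(b) We have $|\cT^\dagger(\cS^\dagger(O))|_\circ^2\le\|A\|^2\chi(\cS)\Tr[\cS(I/2)O^2]$. Since $\tau\ge(1-|t|)I/2$, we also have $\cS(I/2)\le\cS(\tau)/(1-|t|)$.

(c) The expectations of $O$ in the states $\cT(\rho_j^\pm)$ differ by $2(A^\tp o)_j$, and the sum of these states is $2\tau$. Equation~\eqref{eq:moment} gives $(A^\tp o)_j^2\le B^2(\cT(\rho_j^+),\cT(\rho_j^-))\Tr[\tau O^2]$. Now sum over $j$.

(d) Put $\omega=J(\cT)$ and $\omega'=\frac I2\otimes\tau$. Let $\{E_s\}$ be a measurement that attains $B(\omega,\omega')$, with outcome distributions $q$ and $q'$. As $\omega'$ is the product of the marginals of $\omega$, its support contains that of $\omega$. So $q$ vanishes wherever $q'$ does, and we omit these outcomes. Define
\[
D=\sum_s\frac{(q(s)-q'(s))^2}{q'(s)},\qquad H=\sum_s\Big(\frac{q(s)}{q'(s)}-1\Big)E_s .
\]
Then $B^2(\omega,\omega')\le D$ and $\Tr[H(\omega-\omega')]=D$. Kadison's inequality gives $\Tr[\omega'H^2]\le D$.

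Expand $H=\sum_{j=0}^3\sigma_j^\tp\otimes H_j$, with $\sigma_0=I$ and each $H_j$ Hermitian. Then $\Tr[\omega'H^2]=\sum_{j=0}^3\Tr[\tau H_j^2]$, and
\[
D=\sum_{j=1}^3\frac12\Tr[\sigma_j\cT^\dagger(H_j)]\le\sum_{j=1}^3\sqrt{\chi(\cT)\Tr[\tau H_j^2]}\le\sqrt{3\chi(\cT)D}.
\]
Hence $D\le3\chi(\cT)$. \qed

\subsection{Pure outputs}

For completeness we recall why a qubit channel with three distinct pure outputs $\phi_1,\phi_2,\phi_3$ is unitary. By extremality, these are the images of three distinct pure states $\psi_1,\psi_2,\psi_3$. A Stinespring isometry acts as $W|\psi_j\rangle=|\phi_j\rangle|e_j\rangle$. Write $|\psi_3\rangle=z_1|\psi_1\rangle+z_2|\psi_2\rangle$, where $z_1z_2\ne0$. Then $z_1|\phi_1\rangle|e_1\rangle+z_2|\phi_2\rangle|e_2\rangle$ is a product vector. As $|\phi_1\rangle$ and $|\phi_2\rangle$ are linearly independent, $|e_1\rangle$ and $|e_2\rangle$ must be parallel. Therefore $W=U\otimes|e_1\rangle$ for a unitary $U$.

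\end{document}
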